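# Randomly shifted lattice rules can be slower than Monte Carlo for mixed-integer two-stage stochastic programs with normal data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study randomly shifted lattice rules, composed with the inverse normal distribution function, for mixed-integer two-stage stochastic programs with normal data of fixed dimension $d\ge4$. We construct a program with random recourse costs and one binary variable on which every such rule of size $n$ has a mean error of at least $cn^{-1/3-5/(3d)}$ in the optimal value. For $d\ge 11$ this is slower than Monte Carlo. For good rank-1 rules the bound persists, with an arbitrarily small loss in the exponent, under the geometric condition of Leövey and Römisch and in effective dimension one. For $d\ge10$ and programs with deterministic right-hand sides and compact feasible sets, the exponent is sharp in two senses. Good rank-1 rules come arbitrarily close to it at every fixed decision. Most general lattices of $\mathbb R^d$ attain it, up to logarithms, for optimal values. For discontinuous piecewise linear-quadratic integrands with polyhedral pieces, the exact worst-case exponent is $1/3+2/(3d)$.

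## 1 Introduction

Two-stage stochastic programs are usually solved after the expected recourse has been replaced by a quadrature rule. With integer variables in the second stage every scenario is expensive, and rules that outperform Monte Carlo (MC) sampling are particularly desirable.

Leövey and Römisch [7, 8] analyze randomly shifted lattice rules for such programs, building on the ANOVA approach of [2]. They assume a geometric condition and effective dimension at most two. Their estimate [7, Theorem 3] for the root mean square error of the optimal value is $O(n^{-1+\delta})+a_n$, where $a_n$ is small and tends to zero at an unspecified rate. Their experiments suggest that randomized Quasi-Monte Carlo (QMC) methods are always preferable to MC. For scrambled nets, rates beyond $n^{-1/2}$ are known for fixed discontinuous integrands [3], and so is consistency for optimization problems [9]. One might therefore expect that $a_n=O(n^{-1/2})$ at least.

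We show that this is false, and that the relevant exponents are
$$\alpha_0=\frac13+\frac{2}{3d}\quad\text{for jumps},\qquad \alpha_1=\frac13+\frac{5}{3d}\quad\text{for kinks}.$$

In Section 4 we prove that no lattice has a worst-case error of smaller order than $n^{-\alpha_r}$, $r=0,1$. In Section 7 we deduce the lower bound $cn^{-\alpha_1}$ for the optimal value of one program, which depends neither on $n$ nor on the lattice. A variant satisfies the hypotheses of [7, Theorem 3], read as in Section 2. For $d=200$, the dimension of the case study in [7], one has $\alpha_1\approx0.342$.

Matching upper bounds hold for jumps if $d\ge4$ and for kinks if $d\geq10$. Section 5 gives them for a fixed decision and covers the rules used in [7]. Section 6 gives the bound for optimal values of programs with deterministic right-hand sides. That result uses general lattices, and we do not know whether rank-1 rules attain it.

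The mechanism is as follows. A binary variable allows the first-stage decision to rotate a kink of the integrand. The normal distribution function has an inflection point at the origin, so the image of the kink in the unit cube has a cubically flat point. The optimizer can turn the normal at this point into the direction of a short dual lattice vector.

It is classical that a shifted lattice rule can lose to MC on an integrand adapted to it (see [6]). Two results are closer to ours.

- Pillichshammer and Sonnleitner [11], preceded by Larcher [5], use short dual vectors to show that lattice point sets in the cube have isotropic discrepancy at least $cn^{-1/d}$. We borrow this idea. Their bound does not carry over to normal data, because the transformation bends hyperplanes.
- Brandolini, Colzani, Gariboldi, Gigante and Travaglini [1] count integer points in dilates of a fixed convex body with flat points. For a flat point of order three with rational normal, their exponent corresponds to $\alpha_0$. We use a dyadic decomposition around the flat point, as they do.

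Here the flat point comes from the normal distribution itself and affects every lattice, and the upper bounds are uniform over polyhedra. Section 6 rests on the mean value formula of Siegel, Rogers and Schmidt [12, 13, 14]. For its use in discrepancy estimates for generic lattices, see [4].

## 2 Mixed-integer two-stage programs with normal data

The programs under study have the form
$$v(P)=\min\Big\{\langle c,x\rangle+\int_{\mathbb R^d}\Phi(q(\xi),h(\xi)-Vx)\,P(d\xi):x\in X\Big\},\tag{1}$$
$$\Phi(u,t)=\inf\{\langle u_1,y_1\rangle+\langle u_2,y_2\rangle: W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\},$$
with affine $q,h$ and compact $X$. Throughout, $d\ge4$ and $P$ is standard normal. Any factorization of the covariance matrix reduces other nondegenerate normal distributions to this case. We write $\rho$ and $\phi$ for the univariate normal density and distribution function. The map $\Psi=\phi^{-1}$ acts componentwise, and $|\cdot|$ is the maximum norm.

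We use the conditions of [7] with their numbering.

**(A1)** $W_1$ and $W_2$ are rational.

**(A2)** Only finitely many integer vectors $y_2$ are feasible for the right-hand sides occurring in (1).

**(A3), (A4)** The second-stage problem is always feasible, and its linear relaxation is always dual feasible.

**(A5), (A6)** These conditions on the moments and the density hold for our $P$.

**(A7)** For each $x\in X$, no proper face of positive dimension of the polyhedra on which the integrand is linear-quadratic is parallel to a coordinate axis (*geometric condition*).

The restriction to occurring right-hand sides in (A2) is necessary, since every $y_2$ is feasible for $t=W_2y_2$. The *effective dimension* $d_S(\varepsilon)$ of $f$ is the least $s$ such that the ANOVA terms of order at most $s$ carry at least a fraction $1-\varepsilon$ of the variance. The sum of the terms of order at most two is denoted by $f^{(2)}$.

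For a fixed integer $M\ge2$ we introduce two classes of integrands.

- $\mathcal C_0$ consists of the functions $g\mathbb 1_\Xi$, where $\Xi$ is an intersection of $M$ half-spaces and $g$ is a polynomial of degree at most two with coefficients bounded by $M$.
- $\mathcal C_1$ consists of the functions $\min_{\nu\le M}(\langle a_\nu,\xi\rangle+b_\nu)$ with $|a_\nu|,|b_\nu|\le M$.

Up to null sets, the piecewise linear-quadratic integrands in [7, (11)] are finite sums of functions from $\mathcal C_0$. The class $\mathcal C_1$ arises when only the costs are random.

**Proposition 1.** *Assume (A2)–(A4) and let $h$ be constant. Then there is an $M$ such that $\Phi(q(\cdot),h-Vx)\in\mathcal C_1$ for all $x\in X$.*

*Proof.* Fix a feasible $y_2$ and put $b=h-Vx-W_2y_2$. By (A4), the linear program in $y_1$ is solved by all points of some minimal face $\{W_{1,J}y_1=b_J\}$, where $J$ is a set of rows. In particular it is solved by $W_{1,J}^+b_J$, where $+$ denotes the pseudoinverse. The pairs $(W_{1,J}^+b_J,y_2)$ do not depend on $\xi$, and their number and norms are bounded on $X$. The recourse function is the minimum of the affine costs of those pairs that are feasible. □

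## 3 Randomly shifted lattices and the Zaremba index

Let $\Lambda\subset\mathbb R^d$ be a lattice of determinant $1/n$, $n\ge3$, with dual lattice $\Lambda^*$. Let $\Delta$ be uniform on $\mathbb R^d/\Lambda$. For square integrable $F$ vanishing outside $(0,1)^d$ we put
$$Q(F)=\frac1n\sum_{t\in\Lambda+\Delta}F(t),\qquad e(F)=Q(F)-\int F .$$
The *rank-1 rules* of [7] are the case $\Lambda=\mathbb Z^d+\mathbb Z\mathbf g/n$, with the components of $\mathbf g$ coprime to $n$. For other lattices the number of nodes may be random, with mean $n$.

An integrand $f$ on $\mathbb R^d$ enters through $\tilde f=f\circ\Psi$, extended by zero. Replacing the integral in (1) by this rule gives the optimal value $v(Q)$.

Expectations and the norm $\|\cdot\|_2$ refer to $\Delta$ unless stated otherwise. Let $\hat F(k)=\int F(u)e^{-2\pi i\langle k,u\rangle}du$. As a function of $\Delta$, the error $e(F)$ has mean zero and Fourier coefficients $\hat F(k)$, $k\in\Lambda^*\setminus\{0\}$. Hence
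$$\mathbb E|e(F)|\ge\sup_{k\in\Lambda^*\setminus\{0\}}|\hat F(k)|,\qquad \|e(F)\|_2^2=\sum_{k\in\Lambda^*\setminus\{0\}}|\hat F(k)|^2.\tag{2}$$

The *Zaremba index* is
$$z(\Lambda)=\min_{k\in\Lambda^*\setminus\{0\}}\prod_{i=1}^d\max\{1,|k_i|\}.$$
By Minkowski's theorem there is a nonzero $k\in\Lambda^*$ with $|k|\le n^{1/d}$. Thus $z(\Lambda)\le n$.

The space $\mathbb F_d$ used in [7] has the norm
$$\|f\|_{\mathbb F_d}^2=\sum_{u\subseteq\{1,\dots,d\}}\gamma_u^{-1}\int\Big|\int\partial_uf(\xi)\prod_{i\notin u}\rho(\xi_i)\,d\xi^{-u}\Big|^2\prod_{i\in u}\psi_i^2(\xi_i)\,d\xi^u ,$$
where $\partial_u=\prod_{i\in u}\partial/\partial\xi_i$ and $\gamma_u>0$. We assume that the weight functions $\psi_i$ are square integrable, as for the standard choice $\psi_i(t)=e^{-a|t|}$.

We call a sequence of rank-1 rules *good* if, for every $\delta>0$,
$$\|e(\tilde f)\|_2\le C(\delta)\|f\|_{\mathbb F_d}\,n^{-1+\delta}\qquad(f\in\mathbb F_d).\tag{3}$$
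This is hypothesis (16) of [7]. For the standard choice of $\psi_i$, the component-by-component algorithm produces good sequences [10].

**Lemma 1.** *A good sequence satisfies $z(\Lambda)\ge c(\delta)n^{1-\delta}$ for every $\delta>0$.*

*Proof.* For nonzero $k\in\Lambda^*\subset\mathbb Z^d$ let $f(\xi)=\cos(2\pi\sum_ik_i\phi(\xi_i))$. Then $\|e(\tilde f)\|_2^2=1/2$. Moreover $|\partial_uf|\le\prod_{i\in u}\sqrt{2\pi}|k_i|$, so $\|f\|_{\mathbb F_d}\le C\prod_i\max\{1,|k_i|\}$. Now apply (3). □

From now on, $\eta$ is a fixed smooth function with $\mathbb 1_{[-1,1]}\le\eta\le\mathbb 1_{[-2,2]}$. All constants may depend on $d$ and $M$.

## 4 Lower error bounds

The function
$$\theta(\xi)=\xi-\sqrt{2\pi}\big(\phi(\xi)-\tfrac12\big)=\int_0^\xi(1-e^{-y^2/2})\,dy$$
measures the deviation of $\phi$ from its tangent at the origin. It is odd and increasing, and it has a zero of order three. We put
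$$J(\kappa,\sigma)=\int_{\mathbb R}\cos(\kappa\theta(\xi)+\sigma\xi)\rho(\xi)\,d\xi .$$
For $\kappa=\sqrt{2\pi}k$, the substitution $u=\phi(\xi)$ gives
$$\int_0^1e^{i(\kappa+\sigma)\Psi(u)}e^{-2\pi iku}\,du=e^{-\pi ik}J(\kappa,\sigma).\tag{4}$$

**Lemma 2.** *There is $c_0>0$ such that $J(\kappa,\sigma)\ge c_0(1+|\kappa|)^{-1/3}$ whenever $\kappa\in\mathbb R$ and $|\sigma|\le c_0(1+|\kappa|)^{1/3}$.*

*Proof.* By symmetry and continuity we may assume $\kappa>0$.

For $\sigma=0$ we use the convexity argument behind Pólya's criterion. The random variable $\theta(\xi)$ has an even density $w$, and for $\xi>0$
$$w(\theta(\xi))=\frac{(2\pi)^{-1/2}}{e^{\xi^2/2}-1},\qquad -w'(\theta(\xi))=\frac{(2\pi)^{-1/2}\,\xi e^{\xi^2}}{(e^{\xi^2/2}-1)^3}.$$
Since $(1-e^{-y})^{-1}\ge\max\{1,1/y\}$, the logarithmic derivative of the last expression satisfies
$$\frac1\xi+2\xi-\frac{3\xi}{1-e^{-\xi^2/2}}\le-\frac1\xi .$$
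Hence $w''(\theta(\xi))\ge|w'(\theta(\xi))|/(\xi\theta'(\xi))>0$. In particular, $w''(t)\ge ct^{-8/3}$ for $0<t\le1$. Two integrations by parts, whose boundary terms vanish, yield
$$J(\kappa,0)=\frac2{\kappa^2}\int_0^\infty(1-\cos\kappa t)\,w''(t)\,dt\ge c\int_0^{1/(1+\kappa)}t^{-2/3}dt\ge c(1+\kappa)^{-1/3}.$$

It now suffices to prove $|\partial_\sigma J|\le C(1+\kappa)^{-2/3}$ for $|\sigma|\le(1+\kappa)^{1/3}/8$. We have
$$\partial_\sigma J=-2\int_0^\infty\xi\rho(\xi)\sin(\kappa\theta(\xi)+\sigma\xi)\,d\xi,$$
so the case $\kappa\le1$ is clear. Let $\kappa>1$ and $\xi_0=\kappa^{-1/3}$. The interval $[0,\xi_0]$ contributes at most $\kappa^{-2/3}$.

For $\xi\ge\xi_0$ we have $\kappa\theta'(\xi)\ge\kappa^{1/3}/3\ge2|\sigma|$. There the function $g=\xi\rho/(\kappa\theta'+\sigma)$ satisfies $|g|\le C/(\kappa\xi)$ and $|g'|\le C/(\kappa\xi^2)$. One integration by parts bounds the remaining integral by $C/(\kappa\xi_0)=C\kappa^{-2/3}$. □

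For $0\ne a\in[-1,1]^d$ and $|b|\le1$ we consider
$$f^0_{a,b}(\xi)=\mathbb 1\{\langle a,\xi\rangle>b\},\qquad f^1_{a,b}(\xi)=(\langle a,\xi\rangle-b)_+ .$$
Note that $f^0_{a,b}\in\mathcal C_0$ and $-f^1_{a,b}\in\mathcal C_1$.

**Theorem 1.** *Let $r\in\{0,1\}$ and let $A\subseteq[-1,1]^d$ have nonempty interior. There is $c>0$ such that every lattice of determinant $1/n$ with $z=z(\Lambda)>1$ satisfies*
$$\sup_{0\neq a\in A,\ |b|\le1}\mathbb E\big|e(\tilde f^{\,r}_{a,b})\big|\ge c\,n^{-\alpha_r}(z/n)^{(d-1)\alpha_r}.$$
*If $0$ is an interior point of $A$, the lower bound $cn^{-\alpha_r}$ holds for every lattice of determinant $1/n$.*

*Proof.* Suppose that $\sqrt{2\pi}\,k=\lambda a$ with $k\in\Lambda^*\setminus\{0\}$, $a\in A$ and $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant. We claim that the supremum is then at least $c\lambda^{-d\alpha_r}$.

Fix a smooth probability density $m$ supported in $[-c_0,c_0]$ and write
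$$G(y)=\int e^{i(\lambda+t\lambda^{1/3})y}m(t)\,dt=e^{i\lambda y}\gamma(\lambda^{1/3}y),$$
where $\gamma$ is a fixed Schwartz function. Since $|a_i|\le1$, we have $|t\lambda^{1/3}a_i|\le c_0|\lambda a_i|^{1/3}$. By (4) and Lemma 2, the Fourier transform of $G(\langle a,\Psi\rangle)$ at $k$ has modulus
$$\int m(t)\prod_{i=1}^dJ(\lambda a_i,t\lambda^{1/3}a_i)\,dt\ge c\lambda^{-d/3}.$$

The function $G_1(y)=G(y)\eta(2y)$ differs from $G$ uniformly by $O(\lambda^{-d})$. It therefore obeys the same bound, with a smaller $c$. It is supported in $[-1,1]$, whence
$$G_1(\langle a,\xi\rangle)=\int_{-1}^1G_1^{(r+1)}(b)f^r_{a,b}(\xi)\,db,\qquad\int|G_1^{(r+1)}|\le C\lambda^{r+2/3}.$$
Thus, for some $b$, the Fourier transform of $\tilde f^{\,r}_{a,b}$ at $k$ has modulus at least $c\lambda^{-d/3-r-2/3}=c\lambda^{-d\alpha_r}$. The claim follows from (2).

If $0$ is interior to $A$, we take a nonzero $k\in\Lambda^*$ with $|k|\le n^{1/d}$, and $\lambda=Cn^{1/d}$ with $C$ large.

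In the general case all nonzero dual vectors satisfy $|k|\ge z^{1/d}$. By Minkowski's second theorem, the last successive minimum of $\Lambda^*$ is $O(nz^{-(d-1)/d})$, and hence so is its covering radius. The set $A$ contains a ball not containing $0$. So $\lambda A/\sqrt{2\pi}$ contains a nonzero dual vector for $\lambda=Cn^{1/d}(n/z)^{(d-1)/d}$ with $C$ large. □

## 5 Error analysis for a fixed decision

We write $a\lesssim b$ if $a\le C(\log n)^Cb$, with $C$ depending only on $d$ and $M$. We first reduce the analysis to exponentials, averaged along rays.

Let $\tau_*\in(n^{-2}/2,n^{-2}]$ be a power of two. On $[0,1]$ put
$$\Omega_1(u)=1-\eta(2u/\tau_*)-\eta(2(1-u)/\tau_*),$$
and let $\Omega(u)=\prod_i\Omega_1(u_i)$. Then $|\Psi|\lesssim1$ on the support of $\Omega$, and $\Omega=1$ on the cube outside a set of measure $O(n^{-2})$. For multi-indices $\beta\in\{0,1,2\}^d$ we set
$$S_\beta(\omega)=e\big(\Omega\,\Psi^\beta e^{i\langle\omega,\Psi\rangle}\big),\qquad N=2M^2n .$$

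**Lemma 3.** *If $z(\Lambda)>1$, then for $r\in\{0,1\}$*
$$\sup_{f\in\mathcal C_r}\|e(\tilde f)\|_2\lesssim n^{-1/2}+\max_\beta\sup_{|\omega|\le N}(1+|\omega|)^{-r}\int_{1/2}^1\|S_\beta(s\omega)\|_2\,ds,\tag{5}$$
$$\Big\|\sup_{f\in\mathcal C_1}|e(\tilde f)|\Big\|_2\lesssim n^{-1/2}+\Big\|\sup_{|\omega|\le N}(1+|\omega|)^{-1}\int_{1/2}^1|S_0(s\omega)|\,ds\Big\|_2.\tag{6}$$

*Proof.* The cube $[-1,1]^d$ contains no nonzero dual vector. Apply Poisson summation to a Schwartz majorant of $\mathbb 1_{(0,1)^d}$ whose Fourier transform is supported in that cube. It shows that the rule has at most $Cn$ nodes. By the Cauchy–Schwarz inequality, $\|Q(R)\|_2\le C\|R\|_{L_2}$. Remainders with a common majorant $R$ therefore contribute at most $C\|R\|_{L_2}$ to either left-hand side.

Fix a Schwartz probability density with spectrum in $[-1,1]$ and rescale it to width $1/n$. For an interval $I$ of length $\lesssim1$, let $\zeta_I$ be its convolution with $\mathbb 1_I$. Then $0\le\zeta_I\le1$, $\|\zeta_I-\mathbb 1_I\|_{L_1}\le C/n$, and
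$$\zeta_I(y)=\int_{-n}^nm_I(t)e^{ity}dt,\qquad|m_I(t)|\lesssim(1+|t|)^{-1}.$$

Let $f\in\mathcal C_0$. For $\xi\in\Psi(\operatorname{supp}\Omega)$ we can write $f=g\prod_\nu\mathbb 1_{I_\nu}(\langle a_\nu,\cdot\rangle)$, with Euclidean unit vectors $a_\nu$ and intervals of length $\lesssim 1$. Replacing each indicator by $\zeta_{I_\nu}$ defines $f_n$. Each $\langle a_\nu,\xi\rangle$ is standard normal, so $\|\tilde f-\Omega\tilde f_n\|_{L_2}\lesssim n^{-1/2}$.

Let $f\in\mathcal C_1$. Choose $L\lesssim1$ bounding the moduli of all its affine pieces on $\Psi(\operatorname{supp}\Omega)$. On that set,
$$f(\xi)=-L+\int_{-L}^L\prod_\nu\mathbb 1_{[0,2L]}(\langle a_\nu,\xi\rangle+b_\nu-y)\,dy .$$
The same replacement defines $f_n$, and on the cube
$$|\tilde f-\Omega\tilde f_n|\le C/n+C(1+|\Psi|)(1-\Omega).$$
This majorant is independent of $f$ and has $L_2$ norm $O(n^{-1/2})$. The constant $-L$ contributes $-LS_0(0)$, which is covered by $\omega=0$.

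In both cases we insert the Fourier representation of the functions $\zeta_I$. With $\omega(t)=\sum_\nu t_\nu a_\nu$, it remains to estimate
$$\int_{|t|\le n}w(t)|S_\beta(\omega(t))|\,dt,\qquad w(t)=\Big(1+\Big|\sum_\nu t_\nu\Big|\Big)^{-r}\prod_{\nu=1}^M(1+|t_\nu|)^{-1},$$
where $\beta=0$ if $r=1$. For $s\in[\frac12,1]$ we have $w(st)\le Cw(t)$. Substituting $st$ for $t$ and averaging over $s$ bounds the integral by
$$C\int_{|t|\le2n}w(t)\int_{1/2}^1|S_\beta(s\omega(t))|\,ds\,dt .$$

Finally,
$$\int_{|t|\le 2n}w(t)(1+|\omega(t)|)^r\,dt\lesssim1.$$
This is clear for $r=0$. For $r=1$, use $1+|\omega(t)|\le M\sum_\nu(1+|t_\nu|)$ and integrate the $\nu$th summand first over $t_\nu$. This proves (6), and (5) follows by Minkowski's integral inequality. □

Next we decompose $\Omega_1$ near the endpoints and near the inflection point. Put $D_1=[-2,2]$, and $D_T=\{T/2\le|\omega|\le2T\}$ for $T=2,4,8,\dots$.

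**Lemma 4.** *Let $T\in[1,N]$ be a power of two. Then $\Omega_1$ is a sum of $O(\log n)$ functions $\chi\in C_0^\infty(0,1)$ with $|\chi|\le1$. To each of them belong numbers $1\le B\le K$, $0<H\le B^{-1/2}$ and $\mu$ with the following properties. For $\omega\in D_T$, $\beta\in\{0,1,2\}$ and $k\in\mathbb R$ we have $|\mu\omega|\le K$ and*
$$\big|(\chi\Psi^\beta e^{i\omega\Psi})^\wedge(k)\big|\lesssim H\,(1+|k-\mu\omega|/B)^{-2d-1}.\tag{7}$$
*Moreover,*
$$T^{-r/d}HB^{1/d}\le K^{1/d-\alpha_r}\qquad(r=0,1).\tag{8}$$

*Proof.* The *boundary pieces* are $\eta(u/\tau)-\eta(2u/\tau)$ for $\tau=\frac18,\frac1{16},\dots,\tau_*$, together with their reflections at $\frac12$. For them we set
$$\lambda=T,\qquad B=K=T/\tau,\qquad\mu=0.$$

What is left of $\Omega_1$ is $1-\eta(8u)-\eta(8(1-u))$, which is supported in $[\frac18,\frac78]$. To obtain the *interior pieces*, we multiply this function by $\eta((u-\frac12)/\tau)$ for $\tau=T^{-1/3}$, and by $\eta((u-\frac12)/\tau)-\eta(2(u-\frac12)/\tau)$ for $\tau=2^lT^{-1/3}\le1$, $l\ge1$. For them we set
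$$\lambda=T\tau^3,\qquad B=T\tau^2,\qquad K=T,\qquad\mu=(2\pi)^{-1/2}.$$
In all cases $\lambda\ge1$ and $B=\lambda/\tau$. We put $H=\tau\lambda^{-1/2}=(\tau/B)^{1/2}$.

We need some facts about $\Psi$. For $j\geq1$, the derivative $\Psi^{(j)}$ is a polynomial in $\Psi$ divided by $\rho(\Psi)^j$, and $\Psi''=\Psi/\rho(\Psi)^2$. By Mills' ratio, $\rho(\Psi(u))$ is comparable to $u|\Psi(u)|$ for $u\le\frac14$. On a boundary piece this gives $|\Psi^{(j)}|\lesssim\tau^{-j}$ and $|\Psi''|\gtrsim\tau^{-2}$. On $[\frac18,\frac78]$, the smooth function $\Psi(u)-\sqrt{2\pi}(u-\frac12)$ has a zero of order three at $\frac12$, and $|\Psi''(u)|\ge c|u-\frac12|$.

Substitute $u=u_0+\tau v$, with $u_0=0$, $1$ or $\frac12$ as appropriate. The left-hand side of (7) becomes
$$\tau\Big|\int g(v)e^{i\lambda\vartheta(v)}e^{-2\pi i\lambda yv}\,dv\Big|,\qquad y=(k-\mu\omega)/B .$$
Here $g$ is carried by at most two intervals in $[-2,2]$. On them, $g$, $\vartheta$ and their derivatives up to order $2d+2$ are $\lesssim1$, and either $\lambda=1$ or $|\vartheta''|\gtrsim1$.

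Van der Corput's lemma [15, Chapter VIII, §1.2] states that, on an interval,
$$\Big|\int ge^{i\Theta}\Big|\le C(\min|\Theta''|)^{-1/2}\big(\|g\|_{L_\infty}+\|g'\|_{L_1}\big).$$
It gives the bound $\lesssim\tau\lambda^{-1/2}=H$, which is trivial when $\lambda=1$. If $|y|\ge1$, we first integrate by parts $2d+1$ times. This yields the factor $(2\pi|y|)^{-2d-1}$ and replaces $g$ by $\lambda^{-2d-1}e^{-i\lambda\vartheta}(ge^{i\lambda\vartheta})^{(2d+1)}$, whose $C^1$ norm is $\lesssim1$. This proves (7).

The right-hand side of (8) is $K^{-r/d-1/3+1/(3d)}$. For an interior piece the left-hand side is $K^{-r/d-1/2+1/d}\tau^{2/d-1/2}$, with $\tau\ge K^{-1/3}$. For a boundary piece it is $K^{-r/d-1/2+1/d}\tau^{1/2-r/d}$, with $\tau\le1$. In both cases (8) follows from $d\ge4$. □

We pass to $d$ variables. A vector $\omega$ has *type* $T=(T_1,\dots,T_d)$ if each $T_i$ is the largest power of two not exceeding $\max\{1,|\omega_i|\}$. In that case $|T|\le1+|\omega|$, and $s\omega\in D_T=\prod_iD_{T_i}$ for $s\in[\frac12,1]$.

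For each type, Lemma 4 decomposes $\Omega$ into products $\chi=\bigotimes_i\chi_i$. The total number of pairs $(T,\chi)$ with $|T|\le N$ is $\lesssim1$. For such a pair, $B$, $K$, $H$ now denote the products of the $B_i$, $K_i$, $H_i$. We put
$$F_\omega=\chi\Psi^\beta e^{i\langle\omega,\Psi\rangle},\qquad\mu\omega=(\mu_i\omega_i)_i,\qquad\|k\|=\max_i|k_i|/B_i.$$
For $\omega\in D_T$, Lemma 4 gives
$$|\hat F_\omega(k)|\lesssim H(1+\|k-\mu\omega\|)^{-2d-1},\qquad H\le B^{-1/2},\qquad|T|^{-r}HB^{1/d}\le K^{1/d-\alpha_r}.\tag{9}$$

**Lemma 5.** *Let $2\le Z\le z(\Lambda)$.*

*(a) If $B<Z$ and $\omega$ has type $T$, then*
$$|T|^{-r}\int_{1/2}^1\sup_\Delta|e(F_{s\omega})|\,ds\lesssim Z^{-\alpha_r}.$$

*(b) If $B\ge Z$ and $\omega\in D_T$, then $\|e(F_\omega)\|_2\lesssim Z^{-1/2}$.*

*Proof.* (a) Put $k_0=\mu\omega$ and $L=(Z/B)^{1/d}>1$. Every nonzero $k\in\Lambda^*$ satisfies $Z\le B\max\{1,\|k\|\}^d$. Hence $\Lambda^*$ is $L$-separated in the norm $\|\cdot\|$. Since $B_i\le K_i$ and $|k_{0,i}|\le K_i$, we also have, for $0\le s\le1$,
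$$1+\|k-sk_0\|\ge\max\{1,\max_i|k_i|/K_i\}\ge\max\{1,(Z/K)^{1/d}\}.\tag{10}$$

We claim that
$$\sum_{k\in\Lambda^*\setminus\{0\}}\int_0^1(1+\|k-sk_0\|)^{-d-1}ds\le C/L.\tag{11}$$
Let $s_k\in[0,1]$ minimize $\|k-sk_0\|$, and call $k$ *near* if the minimum is less than $L/4$. By separation, the vectors that are not near contribute $O(L^{-d-1})$ for each $s$.

Distinct near vectors satisfy $|s_k-s_{k'}|\,\|k_0\|\ge L/2$, and the origin is near. So there are at most $2\|k_0\|/L$ nonzero near vectors. Each contributes at most $C/\|k_0\|$, because $|s-s_k|\,\|k_0\|\le2\|k-sk_0\|$. This proves (11).

Now bound $|e(F_{s\omega})|$ by the sum of the moduli of its Fourier coefficients. By (9)–(11), the expression in (a) is
$$\lesssim|T|^{-r}H(B/Z)^{1/d}\min\{1,K/Z\}\le Z^{-1/d}K^{1/d-\alpha_r}\min\{1,K/Z\}\le Z^{-\alpha_r},$$
where the last step uses $0\le\alpha_r-1/d\le1$.

(b) Choose $b_i\in[1,B_i]$ with $\prod_ib_i=Z$. A half-open box with sides $b_i$ contains at most one dual vector. Hence a unit ball of $\|\cdot\|$ contains at most $3^dB/Z$ of them. By (2) and (9), $\|e(F_\omega)\|_2^2\lesssim H^2B/Z\le1/Z$. □

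**Theorem 2.** *Let $r\in\{0,1\}$. Every lattice of determinant $1/n$ with $z(\Lambda)\ge2$ satisfies*
$$\sup_{f\in\mathcal C_r}\|e(\tilde f)\|_2\lesssim z(\Lambda)^{-\min\{\alpha_r,1/2\}}.$$
*If $r=0$ and $d\ge4$, or $r=1$ and $d\ge10$, then every good sequence of rank-1 rules satisfies, for all $\delta>0$,*
$$c\,n^{-\alpha_r}\le\sup_{f\in\mathcal C_r}\|e(\tilde f)\|_2\le C(\delta)\,n^{-\alpha_r+\delta}.$$

*Proof.* Insert the decomposition of $\Omega$ into (5) and apply Lemma 5 with $Z=z(\Lambda)\le n$. In the stated dimensions $\alpha_r\le1/2$, so the second assertion follows from Lemma 1 and Theorem 1. □

## 6 Error analysis of optimal values

Theorem 2 bounds a supremum of mean square errors. Optimal values require the mean square of a supremum. The last step in the proof of [7, Theorem 3] passes from the former to the latter, which is not valid in general. We use higher moments instead, and obtain them from a random lattice.

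Let $\Lambda$ follow the Haar probability measure on the lattices of determinant $1/n$. The mean value formula [12, 13, 14] states that, for $1\le j\le d-1$ and integrable $G$ on $(\mathbb R^d)^j$,
$$\mathbb E_\Lambda\sum_{\substack{y_1,\dots,y_j\in\Lambda\\ \text{linearly independent}}}G(y_1,\dots,y_j)=n^j\int G .\tag{12}$$

**Lemma 6.** *Let $2\le p\le d$ be even. Let $F\in C_0^\infty((0,1)^d)$ satisfy $|F|\le1$, $\|\hat F\|_{L_\infty}\le B^{-1/2}$ and $\|\hat F\|_{L_1}\le B^{1/2}$. Then*
$$\mathbb E_\Lambda\mathbb E\,|e(F)|^p\le C\min\{n,B\}^{-p/2}.$$

*Proof.* Since $|\int F|\le B^{-1/2}$, it suffices to treat $Q(F)$. Let $G$ be the tensor product of $p/2$ copies of $F$ and $p/2$ copies of $\bar F$. Averaging over the shift gives
$$\mathbb E|Q(F)|^p=n^{1-p}\int_{\mathbb R^d}\sum_{y_2,\dots,y_p\in\Lambda}G(t,t+y_2,\dots,t+y_p)\,dt .$$

The rows of the $d\times(p-1)$ matrix $Y=(y_2,\dots,y_p)$ span a rational subspace $\mathcal V\subseteq\mathbb R^{p-1}$, of dimension $j$, say. Let the rows of $\Gamma$ form a basis of $\mathcal V\cap\mathbb Z^{p-1}$. Let $\det\mathcal V$ be the determinant of this lattice, with $\det\{0\}=1$. The equation $Y=Y'\Gamma$ puts the matrices $Y$ belonging to $\mathcal V$ in bijection with the $j$-tuples $Y'$ of linearly independent vectors of $\Lambda$.

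Put
$$\mathcal U=\{(t,t+v_1,\dots,t+v_{p-1}):t\in\mathbb R,\ v\in\mathcal V\},\qquad\ell=\dim\mathcal U=j+1,$$
and let $\mathcal U^d$ be the space of $d\times p$ matrices with rows in $\mathcal U$. Formula (12) yields
$$\mathbb E_\Lambda\mathbb E|Q(F)|^p\le C\sum_{\mathcal V}(\det\mathcal V)^{-d}\,n^{\ell-p}\Big|\int_{\mathcal U^d}G\Big| .$$

The series $\sum_{\mathcal V}(\det\mathcal V)^{-d}$ converges. Indeed, the lengths of a reduced basis of $\mathcal V\cap\mathbb Z^{p-1}$ have product at most $C\det\mathcal V$, and $\sum_{0\ne b\in\mathbb Z^{p-1}}|b|^{-d}<\infty$ because $p-1<d$.

By the Cauchy–Binet formula, $\mathcal U$ can be parametrized by $\ell$ of its coordinates with Jacobian at most $C$. Hence
$$\int_{\mathcal U^d}|G|\le C\|F\|_{L_1}^\ell\|F\|_{L_\infty}^{p-\ell}\le C.$$
This also justifies the rearrangements above. The same parametrization of $\mathcal U^\perp$ gives
$$\Big|\int_{\mathcal U^d}G\Big|=\Big|\int_{(\mathcal U^\perp)^d}\hat G\Big|\le C\|\hat F\|_{L_1}^{p-\ell}\|\hat F\|_{L_\infty}^{\ell}\le CB^{p/2-\ell}.$$
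We use the first bound for $\ell\le p/2$ and the second for $\ell>p/2$. In both cases the product with $n^{\ell-p}$ is at most $C\min\{n,B\}^{-p/2}$. □

**Theorem 3.** *Let $d\ge10$ and let $n$ be large. Outside a set of Haar measure $O(1/\log n)$, the lattices of determinant $1/n$ satisfy*
$$\Big\|\sup_{f\in\mathcal C_1}|e(\tilde f)|\Big\|_2\lesssim n^{-\alpha_1}.$$
*If (1) satisfies (A2)–(A4), $h$ is constant and $M$ is as in Proposition 1, these lattices give $\|v(P)-v(Q)\|_2\lesssim n^{-\alpha_1}$.*

*Proof.* Put $Z=n(\log n)^{-d}$. The set $\{k:\prod_i\max\{1,|k_i|\}<Z\}$ has volume $O(Z(\log Z)^{d-1})$, and $\Lambda^*$ is Haar distributed with determinant $n$. By (12) with $j=1$, applied to $\Lambda^*$, we have $z(\Lambda)\ge Z$ outside a set of measure $O(1/\log n)$. For these lattices (6) applies. By Lemma 5(a), the pairs $(T,\chi)$ with $B<Z$ contribute $\lesssim n^{-\alpha_1}$ to it.

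For a pair with $B\ge Z$ we put
$$S(\omega)=e\big(\chi e^{i\langle\omega,\Psi\rangle}\big),\qquad Y_{T,\chi}=|T|^{-1}\sup_{\omega\text{ of type }T}\int_{1/2}^1|S(s\omega)|\,ds .$$
Let $p$ be the even number in $\{d-1,d\}$. The set $D_T$ is a union of at most $(4|T|)^d$ unit cubes. On each of them, the fundamental theorem of calculus in every variable gives
$$\sup|S|^p\le C\sum_{\beta\in\{0,1\}^d}\int|\partial^\beta S|^p.$$
For $\omega$ of type $T$, the set of $s\in[\frac12,1]$ for which $s\omega$ lies in a given unit cube has measure at most $1/|T|$. By Hölder's inequality,
$$Y_{T,\chi}^p\le C|T|^{-p-1}\sum_{\beta\in\{0,1\}^d}\int_{D_T}|\partial^\beta S(\omega)|^p\,d\omega .$$

Here $|\partial^\beta S(\omega)|=|e(F_\omega)|$. We have $|F_\omega|\lesssim1$, and (9) gives $\|\hat F_\omega\|_{L_\infty}\lesssim B^{-1/2}$ and $\|\hat F_\omega\|_{L_1}\lesssim B^{1/2}$. Lemma 6, applied after division by a logarithmic factor, yields
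$$\mathbb E_\Lambda\mathbb E\,Y_{T,\chi}^p\lesssim|T|^{d-1-p}Z^{-p/2}\lesssim n^{-p/2}.$$
There are $\lesssim1$ pairs, so $\mathbb E_\Lambda\|\sum Y_{T,\chi}\|_2\lesssim n^{-1/2}$. By Markov's inequality, $\|\sum Y_{T,\chi}\|_2\lesssim n^{-1/2}$ outside a set of measure $O(1/\log n)$. Since $\alpha_1\le1/2$, the first assertion follows.

The second follows from $|v(P)-v(Q)|\le\sup_{f\in\mathcal C_1}|e(\tilde f)|$. □

## 7 Application to the purchase of a delivery option

A company faces random prices $\xi$. In the first stage it chooses a delivery profile $a$ and a strike $b$, and it pays at least the fair premium $\Pi(a,b)=\int(\langle a,\xi\rangle-b)_+P(d\xi)$. In the second stage it decides whether to exercise the option.

For a compact convex set $A\subseteq[-1,1]^d$ let
$$X=\{(x_0,a,b):a\in A,\ |b|\le1,\ \Pi(a,b)\le x_0\le d+1\}.$$
This set is compact and convex. The first-stage cost is $x_0$. With $(x_1,\dots,x_{d+1})=(a,b)$, the second-stage problem is
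$$\min\Big\{y_{d+1}-\sum_{i=1}^d\xi_iy_i:\ |y_i|\le y_0,\ \ |y_i-x_i|\le1-y_0\ \ (1\le i\le d+1),\ \ y_0\in\mathbb Z\Big\}.\tag{13}$$
Its feasible points are $0$ and $(1,a,b)$, so its value is $-(\langle a,\xi\rangle-b)_+$. Conditions (A1)–(A3) are evident, and (A4) holds because the linear relaxation has a nonempty bounded feasible set. The right-hand side is deterministic.

**Theorem 4.** *Consider the program (1) with this set $X$ and second stage (13).*

*(a) Let $A=[-1,1]^d$. There is $c>0$ such that every lattice of determinant $1/n$, and in particular every rank-1 rule, satisfies*
$$\mathbb E|v(P)-v(Q)|\ge c\,n^{-1/3-5/(3d)}.$$
*For $d\ge10$ and large $n$, the lattices of Theorem 3 attain this order up to a power of $\log n$.*

*(b) For every $\varepsilon\in(0,1)$ there is a cube $A$ such that (A1)–(A7) hold and all integrands $f$ satisfy $d_S(\varepsilon)=1$ and $f^{(2)}\in\mathbb F_d$. For this program, every good sequence of rank-1 rules satisfies, for all $\delta>0$ and large $n$,*
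$$\mathbb E|v(P)-v(Q)|\ge c(\delta)\,n^{-1/3-5/(3d)-\delta}.$$

*(c) In both cases, the optimal value computed from $n$ independent samples has root mean square error $O(n^{-1/2})$.*

*Proof.* We have $v(P)=0$ and $v(Q)=-E$, where $E=\max_{a\in A,|b|\le1}e(\tilde f^{\,1}_{a,b})$. Each error in this maximum has mean zero. Therefore
$$\mathbb E|v(P)-v(Q)|\ge\mathbb E\,E_+\ge\sup_{a,b}\mathbb E\,e(\tilde f^{\,1}_{a,b})_+=\frac12\sup_{a,b}\mathbb E|e(\tilde f^{\,1}_{a,b})|.\tag{14}$$
Theorems 1 and 3 now give (a).

For (b) we take $A=[1-2\varepsilon_0,1-\varepsilon_0]\times[\varepsilon_0,2\varepsilon_0]^{d-1}$ with small $\varepsilon_0>0$. The integrand is affine on two half-spaces. All components of their normal $a$ are nonzero, so (A7) holds.

The $L_2(P)$ distance between $f^1_{a,b}$ and $(\xi_1-b)_+$ is at most $2\varepsilon_0\sqrt d$. Thus the ANOVA terms involving any variable other than $\xi_1$ have total variance at most $4d\varepsilon_0^2$. The variance of $(\xi_1-b)_+$ is bounded away from zero for $|b|\le1$. Hence $d_S(\varepsilon)=1$ for small $\varepsilon_0$.

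Integrating out one variable convolves the function $y\mapsto y_+$ with a normal density. So the ANOVA terms of order at most two are smooth, with bounded derivatives of every positive order. This gives $f^{(2)}\in\mathbb F_d$. The lower bound follows from (14), Theorem 1 and Lemma 1.

For (c), note that $f^1_{a,b}(\xi)$ is Lipschitz in $(a,b)$ with constant $C(1+|\xi|)$. Consider any square integrable family indexed by a compact subset of a Euclidean space and having a square integrable Lipschitz constant. The supremum of its MC errors has $L_2$ norm $O(n^{-1/2})$ [16, Theorems 2.7.11 and 2.14.1]. This proves (c). □

*Remark 1.* For the program in (b), the term $a_n$ in [7, Theorem 3] must be at least $c(\delta)n^{-\alpha_1-\delta}$ for large $n$. For $d\ge11$ it is therefore not $O(n^{-1/2})$.

*Remark 2.* The integrand of (13) has the form [7, (11)], with polyhedral pieces and coefficients affine in $x$. However, the normal of its kink varies continuously with $x$. The product decomposition stated in [7, Propositions 1 and 2] would allow only finitely many normals, so it does not hold for this program. Accordingly, (A7) refers to the actual pieces of the integrand.

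*Remark 3.* The effect also occurs when the solution is unique. In (b), add a quantity $t\in[0,1]$, and replace the constraints by $(a,b)\in t(A\times[-1,1])$ and $\Pi(a,b)+t^2\le x_0\le d+2$. The unique solution is the origin. Every solution of the approximate problem has $t_n=\min\{1,E_+/2\}$, with $E$ as above. For MC this gives $\mathbb E\,t_n=O(n^{-1/2})$.

For a rank-1 rule we have $E\le Q(1+d|\Psi|)$, so Jensen's inequality yields $\mathbb E(E-2\log n)_+=O(1/n)$. Moreover, $E_+\le2t_n\log n+(E-2\log n)_+$. By (14), every good sequence satisfies $\mathbb E\,t_n\ge c(\delta)n^{-\alpha_1-\delta}$ for all $\delta>0$ and large $n$. For $d\geq11$ the decisions thus converge more slowly than under MC as well.

## 8 Conclusions

For $d\ge11$, low effective dimension and the geometric condition do not ensure that randomly shifted lattice rules reach even the MC rate for optimal values. For programs with normal recourse costs and deterministic right-hand sides, and $d\ge10$, the best exponent that lattices can guarantee under the inverse normal transformation is exactly $1/3+5/(3d)$.

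These results are asymptotic, with constants depending on $d$. They do not conflict with the experiments in [7], which concern a different model and at most 512 scenarios, and they make no claim about scrambled Sobol' points. It remains open whether rank-1 rules attain the bound of Theorem 3, and whether that bound extends to programs in which both costs and right-hand sides are random.
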